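# No Pushing Rule Improves the Largest-Label Preflow-Push Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tunçel showed that the largest-label preflow-push algorithm makes $O(n^2\sqrt m)$ nonsaturating pushes whichever edges it pushes along, and suggested that a good choice of edges might give a smaller bound. We show that, under largest-label selection, no choice does. For all large $n$ and $n\le m\le n^2$ we construct a network with integer capacities $O(n^3)$ on which *every* execution makes $\Omega(n^2\sqrt m)$ nonsaturating pushes. A second, acyclic network gives the same bound for implementations that start from exact distance labels and discharge one node at a time. These may also choose the amounts pushed, and may raise the labels in any valid way between discharges, as global and gap relabeling do.

**Key Words.** Network flows, Maximum flow, Preflow-push, Lower bounds, Global relabeling.

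## 1. Introduction

The preflow-push method of Goldberg and Tarjan [GT] leaves open both the node to process and the edge to push along. Cheriyan and Maheshwari [CM] analyzed the implementation that selects a node of largest label and uses current edges. They proved an $O(n^2\sqrt m)$ bound and gave a network on which that implementation attains it. Tunçel [T] extended the upper bound to all pushing rules, and Cheriyan and Mehlhorn [CMe] later gave a potential-function analysis. Tunçel closed by suggesting that more sophisticated pushing rules might reduce the number of pushes.

Here we show that this is impossible for the largest-label algorithm. A network with one slow execution does not suffice for this purpose, so we construct a network with no fast execution. The bound therefore applies to adaptive and randomized rules, and even to rules that inspect the whole network with unlimited computation. We also show that better labels do not help: the bound persists if the algorithm starts from exact distances and may recompute them for free after every discharge. To our knowledge, neither statement was previously known.

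Several ingredients are borrowed. The aim of sending $\sqrt m$ small excesses down disjoint paths of length $n/\sqrt m$ comes from [CM] and [T]. Repeatedly filling and emptying a complete bipartite graph goes back to Zadeh [Z]. Paths with decreasing capacities occur in the hard instances of Cherkassky and Goldberg [CG], to whom we also refer for the relabeling heuristics. Our contribution is a way of forcing the expensive behavior against all choices of the algorithm.

## 2. Largest-Label Executions

Let $G=(V,E)$ be a network with source $s$, sink $t$, $n$ nodes, and $m$ edges. Our networks have no parallel or antiparallel edges. A *preflow* $f$ gives each edge a flow between zero and its capacity, so that every $v\ne s$ has nonnegative *excess* $e_f(v)$, its inflow minus its outflow. A node other than $s,t$ is *active* if its excess is positive. An edge $(v,w)$ gives a *residual arc* $(v,w)$ if it is unsaturated, and a residual arc $(w,v)$ if it carries flow.

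A *distance labeling* is a nonnegative integer function $d$ with $d(s)=n$, $d(t)=0$, and $d(v)\le d(w)+1$ for every residual arc $(v,w)$. The arc is *admissible* if equality holds. A *push* moves excess from an active node along an admissible arc. A *relabel* applies to an active node $v$ without admissible arcs, and sets $d(v)$ to the minimum of $d(w)+1$ over its residual arcs $(v,w)$.

An execution begins by saturating the edges that leave $s$, and ends after finitely many operations with no node active.

**DEFINITION 2.1.** A *basic execution* starts with $d(v)=0$ for $v\ne s$. Each step takes any active node of largest label and either relabels it or pushes along any of its admissible arcs. The amount pushed is the minimum of the excess and the residual capacity.

This is the algorithm studied in [T], where the following is Theorem 2.1.

**LEMMA 2.1.** *Every basic execution makes $O(n^2\sqrt m)$ nonsaturating pushes.*

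**DEFINITION 2.2.** Suppose that every node other than $s$ has a path to $t$ in $G-s$. An *extended execution* starts with $d(v)$ equal to the length of a shortest such path, for $v\ne s$. It performs the following steps in any order.

(i) *Discharge.* Take any active node $v$ of largest label. Push any feasible positive amounts from $v$ along admissible arcs, until $v$ is inactive or has no admissible arc. If $v$ is still active, relabel it.

(ii) *Update.* Replace $d$ by any distance labeling $d'\ge d$.

Global relabeling and gap relabeling are updates.

We say that a node is *selected* whenever a push or relabel is about to be applied to it. In both kinds of execution, $d$ remains a distance labeling, labels never decrease, and every node with a larger label than the selected node is inactive.

Below, capacity $\infty$ stands for one more than the total capacity leaving $s$. Such an edge will never be saturated.

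## 3. The Construction

Fix integers $k,\ell\ge2$ and put
$$L=2\ell+1,\qquad D=2\ell+5,\qquad \Delta=2D+2,\qquad R=(k+1)\Delta .$$

The idea is to store $k$ units in each of $k\ell$ nodes, each held at a low label by one unsaturated edge. The largest-label rule releases these nodes one at a time, and each release must send one unit down each of $k$ disjoint paths. The whole structure can be emptied at the cost of raising its labels by $O(\ell)$, so it can be used $k$ times.

**DEFINITION 3.1.** Let $1\le i,j\le k$, $1\le r\le\ell$, and $1\le h\le L$. The *machine* has *hubs* $q_0,q_r,\pi_h$, *cells* $x_{r,i}$, *side nodes* $a_i,b_j$, *path nodes* $p_{j,h}$, and a node $z$. Writing $p_{j,0}=z$, its edges are as follows.

| Edge | Capacity | Name |
|---|---|---|
| $(q_0,x_{r,i})$ | $2$ | |
| $(q_r,x_{r,i})$ | $k+2$ | |
| $(x_{r,i},z)$ | $4$ | pin |
| $(x_{r,i},a_i)$ for odd $r$; $(x_{r,i},b_i)$ for even $r$ | $k$ | inlet of round $r$ |
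| $(a_i,b_j)$ | $1$ | crossing edge |
| $(b_j,p_{j,2r+1})$ for odd $r$; $(a_j,p_{j,2r+1})$ for even $r$ | $k$ | outlet of round $r$ |
| $(\pi_h,p_{j,h})$ | $1$ | |
| $(p_{j,h},p_{j,h-1})$ | $\infty$ | |

The machine is acyclic, and its directed paths have at most $D$ edges. Each cell has total capacity $k+4$ entering it and $k+4$ leaving it.

The hubs and $z$ are called *ports*. For a hub $v$, let $\kappa(v)$ be the total capacity of the machine edges leaving $v$. Let $C$ be the sum of these numbers, and put $\kappa(z)=C+2$.

**DEFINITION 3.2.** An *instruction* $(v,F)$ asks that $F$ units be fed to the port $v$. An *epoch* is the following list of instructions.

1. $(z,1)$.
2. $(\pi_1,k),\dots,(\pi_L,k)$.
3. $(q_0,2k\ell-1)$.
4. $(q_0,1),(q_1,1),\dots,(q_\ell,1)$.
5. $(q_r,k(k+2)-1)$ for $r=1,\dots,\ell$. The $r$th of these is *round* $r$.
6. $(z,C+1)$.

The *program* $(v_1,F_1),\dots,(v_N,F_N)$ consists of $k$ epochs, so $N=k(4\ell+5)$.

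Note that an epoch feeds exactly $\kappa(v)$ units to each port $v$. Flow will leave the machine for a *ladder* of nodes $\lambda_0,\dots,\lambda_R$, whose own edges are given in Section 4.

**DEFINITION 3.3.** A *module of type* $\sigma\in\{0,1\}$ consists of a machine, nodes $g_1,\dots,g_{N+1}$, and the following edges.

(i) For each epoch $\tau=1,\dots,k$ and port $v$, a *gate* of capacity $\kappa(v)$. It goes from $v$ to $\lambda_{\tau\Delta-1}$ if $v=z$, and to $\lambda_{\tau\Delta+D}$ if $v$ is a hub.

(ii) For each port $v$, a *ceiling edge* $(v,\lambda_{R-1})$ of capacity $1+\sum_iF_i$.

(iii) For $1\le i\le N$, a *feed edge* $(g_i,v_i)$ of capacity $F_i$.

(iv) For $1\le i\le N+1$, an edge $(g_i,\lambda_R)$ of capacity $1$ and, if $\sigma=1$, an edge $(g_i,t)$ of capacity $1$.

(v) For $1\le i\le N+1$, an edge $(g_{i-1},g_i)$ whose capacity equals the total capacity leaving $g_i$. Here $g_0$ is a node outside the module.

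Let $M$ be the capacity of $(g_0,g_1)$, so $M=O(k^3\ell)$. Any other edge incident with a module will be directed into its machine, and is called an *extra edge*.

**DEFINITION 3.4.** A module is *ready* in an execution if $g_1$ is selected at some time, and the following hold at the first such time.

(a) The edge $(g_0,g_1)$ is saturated. All other edges of the module, and the extra edges, are empty.

(b) We have $d(\lambda_h)=d(\lambda_0)+h$ for all $h$, and these labels never change afterwards.

(c) We have $d(g_0)>d(\lambda_R)$, and all machine nodes have labels greater than $\sigma$. Each $g_i$ with $i\ge1$ keeps label $\sigma$ until it is first selected.

(d) No later push uses an extra edge unless $g_1$ has first pushed to $g_0$.

For the rest of this section, fix a basic or extended execution and a ready module. *Period* $i$ runs from the first selection of $g_i$ to the first selection of $g_{i+1}$. We first show that the algorithm has to follow the program.

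**LEMMA 3.1.** *Periods $1,\dots,N$ occur in order. In period $i$:*

(i) *flow enters or leaves the machine only along the $i$th feed edge, in either direction, or forward along gates and ceiling edges;*

(ii) *the $i$th feed edge is saturated whenever $g_i$ is inactive;*

(iii) *at the end, $g_i$ and all machine nodes are inactive.*

PROOF. Let $T=d(\lambda_R)$. Assume inductively that, when $g_i$ is first selected, $g_0,\dots,g_{i-1}$ have labels greater than $T$, the edge $(g_{i-1},g_i)$ is saturated, and $g_1,\dots,g_{i-1}$ are inactive with all their outgoing edges saturated. Assume also that $g_1$ has not pushed to $g_0$.

Consider the first push in the period, if any, that goes from $g_i$ to $g_{i-1}$ or enters one of $g_1,\dots,g_{i-1}$. It comes from a port, from $\lambda_R$, or from $g_i$, and it requires label at least $T+2$. Until then the extra edges are empty. Hence the ceiling edges are unsaturated, and all ports have labels at most $T$. An active $g_i$ has an unsaturated outgoing edge, so its label is at most $T+1$. Thus there is no such push.

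Now (ii) follows from the choice of capacities. For (i), the later feed edges are still empty. Also, a ladder node cannot push back to a port, since a port that has pushed to it has a larger label.

The execution ends, so $g_i$ becomes inactive and $g_{i+1}$ receives flow and is selected. Its label is then $\sigma$. All machine nodes have larger labels, and so does $g_i$, which has pushed to it. This gives (iii). In particular $(g_i,\lambda_R)$ is saturated, so $d(g_i)>T$, which completes the induction. □

We identify each instruction with its period. We show by induction that every epoch starts in the following state.

$(*)$ *All machine edges are empty. The gates of earlier epochs are saturated, and all other gates and all ceiling edges are empty.*

The first epoch does. Consider an epoch $\tau$ that starts in this state, and put $H=d(\lambda_{\tau\Delta})$. The flows on feed edges and gates of earlier epochs no longer change, and they cancel at every port, so we ignore them.

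A push along the current gate of $z$ requires label $H$. A push along the current gate of a hub requires label $H+D+1$. A later gate or a ceiling edge requires label at least $H+\Delta$.

Before step 6, $z$ receives at most $C+1$ units, so its current gate is unsaturated. Therefore, throughout steps 1–5,
$$d(z)\le H,\qquad d(p_{j,h})\le H+h,\qquad d(x)\le H+1\ \text{ for each cell $x$ with unsaturated pin.}\tag{1}$$

A hub $v$ is fed at most $\kappa(v)$ units, so an active hub has an unsaturated machine edge. In particular, during steps 1–5 an active $\pi_h$ has label at most $H+L+1$ and cannot push to the ladder.

**LEMMA 3.2.** *No hub pushes to the ladder in steps 1–4. At the end of step 4, the inlets, crossing edges, and outlets are empty, the pins are unsaturated, and*
$$d(z)=H,\quad d(p_{j,h})=H+h,\quad d(\pi_h)\ge H+h-1,\quad d(x_{r,i})=H+1.$$
*Moreover, $q_0,\dots,q_\ell$ have labels at least $H+2$.*

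PROOF. The unit fed in step 1 must leave by the gate of $z$, so $d(z)=H$.

In step 2 the pins and outlets are empty, so within the machine flow can reach only $z$, the path nodes, and the hubs $\pi_h$. Before the instruction $(\pi_h,k)$, the edges $(p_{j,h},p_{j,h-1})$ are empty, since nothing has been fed above them. At its end all edges $(\pi_h,p_{j,h})$ are saturated and no machine node is active. Hence each $p_{j,h}$ has pushed to $p_{j,h-1}$. Induction on $h$ gives $d(p_{j,h})=H+h$. The residual arc $(p_{j,h},\pi_h)$ then gives $d(\pi_h)\ge H+h-1$.

In steps 3 and 4 a cell has inflow at most three, so its pin is unsaturated. By (1), an active $q_r$ has label at most $H+2$. An active side node has a residual path of at most two arcs back to a cell, so its label is at most $H+3$. An outlet requires label at least $H+4$. Thus no outlet is used and no hub pushes to the ladder. Consequently the inlets and crossing edges are empty at the end of each of these periods.

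After step 3, each of the $k\ell$ machine edges leaving $q_0$ carries at least one unit. Every cell has therefore pushed along its pin, and has label $H+1$. In step 4 each of $q_0,\dots,q_\ell$ increases its outflow, so it pushes to a cell from label $H+2$. □

By (1), the labels of $z$ and the path nodes now remain fixed through step 5. Every push along a pin or an outlet in steps 1–5 is made after the label of its head has become fixed. So no flow is pushed back along a pin or an outlet in these steps.

**LEMMA 3.3.** *No hub pushes to the ladder in round $r$. At its end, the inlets and outlets of rounds $1,\dots,r$ are saturated and the others are empty. The crossing edges are saturated if $r$ is odd and empty if $r$ is even. The cells $x_{r',i}$ with $r'>r$ still have label $H+1$ and unsaturated pins.*

PROOF. We use induction on $r$. At the start of the round no machine node is active, and the machine edges leaving $q_0$ are saturated. For $r'>r$, no flow can be pushed into the set consisting of $q_{r'}$ and its cells: the edges from $q_0$ are saturated, the inlets are empty, and $z$ does not push back. These nodes remain inactive, which gives the last assertion.

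Let $\alpha_i$ be the head of the inlet of $x_{r,i}$, and let $\beta_j$ be the tail of the outlet into $p_{j,2r+1}$. At the start, each arc $(\alpha_i,\beta_j)$ has residual capacity one and its reverse has none. Let $\varphi_{ij}\in[0,1]$ be the net amount sent along it so far in this round. Let $\psi_j$ be the flow on $(\beta_j,p_{j,2r+1})$. For a side node $v$, let $\delta(v)$ be the total unused capacity of the inlets of rounds $1,\dots,r$ that enter $v$. As long as no outlet of a later round has been used,
$$e_f(\alpha_i)+\delta(\alpha_i)=k-\sum_j\varphi_{ij},\qquad e_f(\beta_j)+\delta(\beta_j)=\sum_i\varphi_{ij}-\psi_j.\tag{2}$$

We claim that then, for each side node $v$,
$$e_f(v)+\delta(v)>0\quad\Longrightarrow\quad d(v)\le H+2r+3.\tag{3}$$
If $v=\beta_j$, then (2) gives $\psi_j<k$, so $d(v)\le H+2r+2$. If $v=\alpha_i$, then some $\varphi_{ij}<1$, and hence $\psi_j\le\sum_{i'}\varphi_{i'j}<k$. The path $\alpha_i,\beta_j,p_{j,2r+1}$ is therefore residual. This proves (3). A later outlet requires an active side node of label at least $H+2r+4$. So none is used, and (2) and (3) hold throughout the round.

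An active hub among $q_0,\dots,q_r$ has an unsaturated edge to a cell $x_{r',i}$ with $r'\le r$. That cell has an unsaturated pin or inlet. By (1) and (3), the label of the hub is at most $H+2r+5\le H+D$, so it cannot push to the ladder.

At the end, $q_0,\dots,q_r$ have been fully fed and no machine node is active. Their machine edges are therefore saturated, and so are the inlets of rounds $1,\dots,r$. By (2), all $\varphi_{ij}=1$ and all $\psi_j=k$. □

**LEMMA 3.4.** *For $r\ge2$, round $r$ contains at least $k^2(2r-1)$ nonsaturating pushes.*

PROOF. Call a node *high* if its label is at least $H+2$. Each $\alpha_i$ used an outlet in round $r-1$, so $d(\alpha_i)\ge H+4$ at the start of round $r$. The residual arcs $(\alpha_i,\beta_j)$ give $d(\beta_j)\ge H+3$. The cells of earlier rounds are high because their inlets carry flow. By Lemma 3.2, the hubs $q_0,\dots,q_r$ are high, as are $p_{j,h}$ and $\pi_h$ for $h\ge3$.

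Call a cell $x_{r,i}$ *asleep* while its label is $H+1$, and *awake* afterwards. All $k$ of them are asleep at the start. The only possible admissible arc of a sleeping cell is its pin, so its inlet is empty.

Consider a moment in the round at which a sleeping cell is selected, and let $\nu$ of the $k$ cells be awake. All high nodes are inactive. This includes the tail of the current feed edge, which must already have pushed to $q_r$. By Lemma 3.1(ii), the feed edge is saturated. Hence all machine edges leaving $q_0,\dots,q_r$ are saturated, and so are the inlets of awake cells and of earlier rounds. By (2), $\varphi_{ij}=1$ if $x_{r,i}$ is awake and $\varphi_{ij}=0$ otherwise, and $\psi_j=\nu$ for every $j$. Since $p_{j,h}$ and $\pi_h$ are inactive for $h\ge3$, we obtain
$$f(p_{j,h},p_{j,h-1})=f_0(p_{j,h},p_{j,h-1})+\nu\qquad(1\le j\le k,\ 3\le h\le 2r+1),\tag{4}$$
where $f_0$ is the preflow at the start of the round. At the end of the round, (4) holds with $\nu=k$.

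All $k$ cells use their inlets, so all of them wake. We claim that each wakes by a relabel. This needs proof only for an extended execution. By (1), a cell cannot wake before its pin is saturated. In the discharge that saturates the pin, the cell has inflow $k+4$, as shown above, so it retains $k$ units. It has no other admissible arc, and the discharge ends by relabeling it.

Just before these $k$ relabels, (4) holds with $\nu=0,1,\dots,k-1$ in turn. Hence each of the $k(2r-1)$ edges in (4) is pushed along at least $k$ times. These edges have capacity $\infty$. □

**LEMMA 3.5.** *Step 6 restores $(*)$ for the next epoch.*

PROOF. Let $v$ be an active machine node during step 6. From $v$, follow machine edges with positive flow backward as far as possible. This gives a residual path of at most $D$ arcs to a node $v'$ with no inflow on machine edges. Since $v'$ has positive excess or positive outflow in the machine, it is a port that has been fed more than it has sent to the ladder. It has been fed at most $\kappa(v')$ units in this epoch, so its current gate is unsaturated. Thus
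$$d(v)\le (H+D+1)+D<H+\Delta,$$
and no later gate or ceiling edge is used.

At the end, no machine node is active, and the total amount fed equals the total capacity of the current gates. These gates are therefore all saturated, and each port has sent to the ladder exactly what it was fed. The flow on the machine edges is thus a circulation in an acyclic graph, so it is zero. □

Since $\sum_{r=2}^{\ell}(2r-1)=\ell^2-1$ and there are $k$ epochs, we have proved the following.

**LEMMA 3.6.** *An execution in which some module is ready makes at least $k^3(\ell^2-1)$ nonsaturating pushes.*

## 4. The Lower Bounds

It remains to force a module to be ready. With exact initial labels this is immediate.

**THEOREM 4.1.** *For all $k,\ell\ge2$ there is an acyclic network with $O(k\ell)$ nodes, $O(k^2+k\ell)$ edges, and integer capacities $O(k^3\ell)$ on which every extended execution makes at least $k^3(\ell^2-1)$ nonsaturating pushes. A maximum flow in this network saturates the only edge leaving $s$.*

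PROOF. Take one module of type 1, with $g_0=s$ and no extra edges. Let $\lambda_0=t$, and add the edges $(\lambda_h,\lambda_{h-1})$, $1\le h\le R$, with capacity $\infty$. The network is acyclic, so no edge carries more than $M$ units. All $M$ units can reach $t$, using the ceiling edges.

The label of $\lambda_h$ starts at $h$ and cannot rise. Each $g_i$ with $i\ge1$ has label $1$ as long as $(g_i,t)$ is unsaturated. Machine nodes have labels at least $\Delta$, and $d(s)=n>R$. The first node selected is $g_1$. So the module is ready, and Lemma 3.6 applies. □

A basic execution has a further way to escape. It may leave excess at machine nodes of label zero and run through the program without processing them. To prevent this we offer it two modules. Entering one of them will force it to make the other ready.

**DEFINITION 4.1.** The network $G'$ has two modules of type 0, numbered $1$ and $2$, which share one ladder with $\lambda_0=s$. Let $\Gamma$ be the total capacity of their gates and ceiling edges, and put $W=2(M+R)+\Gamma+1$. Add nodes $w,y_1,y_2$, write $\lambda_{R+1}=w$, and add the following.

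(i) Edges $(\lambda_{h-1},\lambda_h)$ of capacity $W+R+1-h$, for $1\le h\le R+1$.

(ii) Edges of capacity $\infty$ from $w$ to $y_1$, $y_2$, and $\lambda_2$, and from each $y_\mu$ to every node of both machines.

(iii) For each module $\mu$, a path $y_\mu=c_0,c_1,\dots,c_R,c_{R+1}=g_1$ with new interior nodes. The edge $(c_j,c_{j+1})$ has capacity $M+R-j$. Thus $c_R$ is the node $g_0$ of this module.

(iv) For each module, edges of capacity $\infty$ from its $c_1$ to $\lambda_1$, and from its $c_4$ to every node of its machine.

The sink is isolated.

The *chain* of a module consists of its nodes $c_1,\dots,c_R,g_1,\dots,g_{N+1}$. Only one edge enters a chain, and its capacity is $M+R$.

Let $X$ be the set of nodes other than $t,\lambda_0,\dots,\lambda_R$. It induces an acyclic graph, and the only edge entering it is $(\lambda_R,w)$, of capacity $W$. Hence no edge of capacity $\infty$ is ever saturated. Also, following edges with positive flow backward from an active node of $X$ gives a residual path in $X$ to $w$.

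The next three lemmas concern an arbitrary basic execution on $G'$.

**LEMMA 4.1.** *The node $w$ is selected at some time. At the first such time it is the only active node, its excess is $W$, and all nodes of $X$ have label zero. From then on $d(\lambda_h)=n+h$ for $0\le h\le R$, and $d(w)\le n+3$.*

PROOF. Let $1\le h\le R$. Suppose that, when first selected, $\lambda_h$ is the only active node, the edge $(\lambda_{h-1},\lambda_h)$ is saturated, and $d(\lambda_j)=n+j$ for $j<h$. This holds for $h=1$. The node is relabeled to $1$, saturates $(\lambda_h,\lambda_{h+1})$, and retains one unit. It is then relabeled to $n+h$, and the unit travels down the ladder to $s$ before $\lambda_{h+1}$, of label zero, can be selected. Induction gives the stated situation at the first selection of $w$.

If $\lambda_h$ is active later, the set $X\cup\{\lambda_h,\dots,\lambda_R\}$ holds excess. Its only entering edge, $(\lambda_{h-1},\lambda_h)$, therefore carries flow. So $\lambda_h$ has an admissible arc and is not relabeled. The edge $(w,\lambda_2)$ gives $d(w)\le n+3$. □

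The node $w$ is now relabeled to $1$ and pushes all $W$ units to one of $y_1,y_2$. By symmetry, assume it is $y_1$. From here on, $c_j$ and $g_i$ refer to module 2.

**LEMMA 4.2.** *The node $c_1$ is selected at some time. By the first such time, all nodes of both machines have positive labels. From then on the edge $(y_2,c_1)$ is saturated.*

PROOF. Until $y_2$ is first selected, $d(y_2)=0$ and $d(w)=1$. Active nodes of $X$ then have labels at most $|X|<n$, and cannot push to the ladder. So all $W$ units stay in $X$. Since the execution ends, $y_2$ is eventually selected.

Before that happens, $w$ must push to $y_2$, so $y_1$ must return flow to $w$ from label $2$. The unsaturated edges leaving $y_1$ then force all machine labels to be positive.

When $y_2$ is first selected, only nodes of label zero are active. Chain 1 holds at most $M+R$ units and chain 2 holds none, so $y_2$ holds more than $M+R$. It is relabeled to $1$ and saturates $(y_2,c_1)$, its only admissible arc. Thus $c_1$ is eventually selected.

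At the first selection of $c_1$, all excess in $X$ lies in the chains. The edge $(\lambda_R,w)$ still carries $W$ units, because $d(w)\le n+3$. For each chain, its excess plus its flow to the ladder is at most $M+R$. The machines have sent at most $\Gamma$ units to the ladder. By the choice of $W$, the edge $(w,\lambda_2)$ carries flow. Hence $d(w)=n+3$ and $d(y_2)\ge n+2$. The edge $(c_1,\lambda_1)$ keeps $d(c_1)\le n+2$, so $c_1$ never pushes to $y_2$. □

**LEMMA 4.3.** *Module 2 is ready.*

PROOF. Until $g_1$ is selected, the feed edges of module 2 are empty. An active node of its machine then has a residual path to $w$ of at most $D+6$ arcs, leaving the machine for $y_1$, $y_2$, or $c_4$. Its label is at most $n+D+9<n+\Delta$, since $D\ge9$. So no gate or ceiling edge of this module is used. Consequently, whenever this machine has no active node during this time, its edges and its extra edges are empty.

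We show by induction, for $1\le j\le R$, that at the first selection of $c_{j+1}$ the edge $(c_j,c_{j+1})$ is saturated and
$$d(c_j)\ge n+j+1.\tag{5}$$
When $c_j$ is first selected, its entering edge is saturated, and its only residual arc to a node of label zero leads to $c_{j+1}$. It is relabeled to $1$, saturates this edge, and retains one unit. When $c_{j+1}$ is first selected, $c_j$ and the machine nodes are inactive, and the extra edges are empty. In the meantime $c_j$ must therefore have pushed to $\lambda_1$ if $j=1$, and to $c_{j-1}$ otherwise. This gives (5).

Taking $j=R$, we see that $g_1$ is selected and that (a) and (c) of Definition 3.4 hold. Lemma 4.1 gives (b).

For (d), inequality (5) and the edges leaving $c_4$ show that every node of machine 2 has label at least $n+4$. An active $y_\mu$ has a residual arc to $w$, so its label is at most $n+4$ and it cannot push into this machine. The nodes $c_1,\dots,c_R$ are inactive. They can next receive flow only from $g_1$, since $(y_2,c_1)$ is saturated, $d(\lambda_1)<d(c_1)$, and the extra edges are empty. So $c_4$ does not push unless $g_1$ first pushes to $c_R$. □

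**THEOREM 4.2.** *For all $k,\ell\ge2$ there is a network with $O(k\ell)$ nodes, $O(k^2+k\ell)$ edges, and integer capacities $O(k^3\ell^2)$ on which every basic execution makes at least $k^3(\ell^2-1)$ nonsaturating pushes.*

PROOF. Take $G'$. There are $O(\ell)$ ports, so $W=O(\ell M)=O(k^3\ell^2)$. Apply Lemmas 4.3 and 3.6. □

**COROLLARY 4.1.** *For all sufficiently large $n$ and all $n\le m\le n^2$, there is a network with at most $n$ nodes, at most $m$ edges, and integer capacities $O(n^3)$ on which every basic execution makes $\Theta(n^2\sqrt m)$ nonsaturating pushes. There is also an acyclic network within the same bounds on which every extended execution makes $\Omega(n^2\sqrt m)$ nonsaturating pushes.*

PROOF. Let $c\ge1$ be a constant such that both networks have at most $ck\ell$ nodes and $c(k^2+k\ell)$ edges. Put
$$\varepsilon=\frac1{4c},\qquad k=\lfloor\varepsilon\sqrt m\rfloor,\qquad \ell=\lceil 2n/\sqrt m\rceil.$$
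Then $2\le\ell\le3n/\sqrt m$, so $k\ell\le3\varepsilon n$, and $k^2\le\varepsilon m$. This gives the bounds on size and capacities. For large $n$ we have $k\ge\max\{2,\varepsilon\sqrt m/2\}$, and hence
$$k^3(\ell^2-1)\ge\tfrac38\,\varepsilon^3n^2\sqrt m .$$
The upper bound for basic executions is Lemma 2.1. □

The proof in [T] separates the pushes of an excess according to whether it still has more than $n/\sqrt m$ edges to travel, and uses the disjointness of the paths to be traveled. Lemma 3.4 forces the case in which the two resulting estimates balance. The flow increases on $\Theta(\sqrt m)$ disjoint paths of length $\Theta(n/\sqrt m)$, on $\Theta(n\sqrt m)$ separate occasions. The capacities determine which paths are used, and the largest-label rule keeps the occasions apart, so the pushing rule has no influence on either.

## 5. Conclusion

In the worst case, the best pushing rule for the largest-label algorithm is within a constant factor of the worst one, at every density $n\le m\le n^2$. In the network of Theorem 4.2 all flow returns to the source. Theorem 4.1 shows that the same cost arises when all flow reaches the sink and the labels are exact after every discharge.

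The two theorems have different assumptions on the start. They do not cover an algorithm that starts from zero labels and later uses updates or chooses its own amounts. Indeed, with zero labels and free amounts, the network of Theorem 4.1 can be solved with at most one push per edge, by following a known maximum flow in topological order. Nor do the theorems concern other node-selection rules, dynamic trees [GT], or the gradual insertion of edges [CHM]. They show that an improvement of the kind suggested in [T] must change more than the choice of edge.
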